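# Matching high-dimensional VAR time series with unknown dynamics: an all-or-nothing threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the correlated VAR model of Araya and Tyagi, a Gaussian autoregressive series of length $T$ in $\mathbb R^d$ is observed together with a shuffled copy perturbed at noise level $\sigma$. The system matrix $A^*$ is unknown. We find the sharp threshold for undoing the shuffle when $\log T\ll d\le \exp(T^{o(1)})$. In the critical scaling, where both terms on the left are of order $\log T$, it is
$$\frac{d}{1+\sigma^2}+\frac1T\int_T^{2T}\frac{\|A^*\|_F^4}{\|A^*\|_F^2+d^2/N}\,dN=2\log T .$$
Above the threshold, all but $o(T)$ time stamps can be recovered for every $A^*$ of vanishing spectral norm, given $\sigma$ and bounds on the norms of $A^*$. Below it, if $A^*$ has i.i.d. Gaussian entries, no estimator recovers a positive fraction. The result covers dimensions in which $A^*$ cannot be estimated better than by the zero matrix.

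We also give a polynomial-time estimator that strictly improves on linear assignment and attains the threshold when $d\ll\sqrt{T\log T}$. Finally, if $\|A^*\|_2\le 1/2$ and the second term exceeds a large multiple of $\log T$, all time stamps are recovered in polynomial time at every noise level, up to time reversal.

## 1 Introduction

We study how to restore the order of a shuffled time series with the help of a correlated series whose order is known. For independent Gaussian points this is geometric planted matching, and the maximum likelihood estimator is a linear assignment (LA) [6]. When $d\gg\log T$, almost all points can then be matched if $d/\sigma^2>(2+\epsilon)\log T$, and almost none if $d/\sigma^2<(2-\epsilon)\log T$ [3, 13, 15].

Araya and Tyagi [1] replaced the independent points by a vector autoregressive (VAR) series with an unknown system matrix. They proved recovery guarantees for LA, which ignores the dynamics. In their experiments on stable systems, relaxations of the likelihood did no better than LA. They asked three questions:

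- What are the information-theoretic limits?
- Is LA optimal?
- Can the matching be recovered when the system matrix cannot be consistently estimated?

**Motivation for high dimensions.** In high dimensions, even weak dynamics allow a point to recognize its successor. This information does not disappear as the noise grows, so it bears directly on the use of shuffling as a privacy mechanism, one of the motivations of [1]. Using it seems to require the $d^2$ entries of the system matrix, which one trajectory may not determine. We compute exactly how much of it can be used.

### 1.1 Correlated VAR model

Let $x_0=0$ and $x_t=A^*x_{t-1}+\xi_t$ for $t\in[T]$, with $\xi_t$ i.i.d. $\mathcal N(0,I_d)$. Let $(\tilde x_t)$ be an independent copy with the same $A^*$. For a hidden permutation $\pi^*$, one observes $(x_t)_{t\in[T]}$ and
$$x^\#_j=x_{\pi^*(j)}+\sigma\tilde x_{\pi^*(j)},\qquad j\in[T].$$
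We take $\sigma$ to be known, and normalize by setting
$$r=(1+\sigma^2)^{-1/2},\qquad \bar r=\sigma r,\qquad y_t=rx_t+\bar r\tilde x_t,\qquad y^\#_j=rx^\#_j .$$

An *ordering* is a permutation $\tau$ that assigns the label $\tau(t)$ to time $t$. The true ordering is $\tau^*=(\pi^*)^{-1}$, so estimating $\tau^*$ is the same as estimating $\pi^*$. We write $\operatorname{err}(\tau)=|\{t:\tau(t)\ne\tau^*(t)\}|$.

### 1.2 Contributions

1. In the high-dimensional critical scaling (2.2), we prove an all-or-nothing threshold with an explicit constant (Theorem 1). The upper bound is uniform over matrices of a given Frobenius norm and vanishing spectral norm. The lower bound holds for Gaussian matrices.

2. In the same scaling, we give a polynomial-time estimator that succeeds in a region where LA matches only $o(T)$ points (Theorem 2). It is optimal when $d\ll\sqrt{T\log T}$. For larger $d$ it needs at most $3/2$ times the optimal amount of dynamical signal. We do not know whether this loss is necessary.

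3. For $\|A^*\|_2\le1/2$, we prove perfect recovery up to time reversal once the signal exceeds a large constant times $\log T$ (Theorem 3). There is no upper bound on $\sigma$ or $d$. A mild asymmetry condition on $A^*$ removes the reversal.

### 1.3 Related work

**Matching point clouds and time series.** The case $A^*=0$ is treated in [3, 6, 13], and its all-or-nothing transition is due to Wee, Yang, Fan and Mao [15]. The guarantees of [1] extend those of [6] to $\|A^*\|_2<1$, with a tolerated noise level that decreases as $\|A^*\|_2$ grows. In our setting, stronger dynamics increase the tolerated noise.

**Matching under unknown geometry.** The closest results concern two clouds of independent points related by an unknown rotation. Niu, Schramm and Xu [8] give a sufficient condition for exact recovery. Wang and Hu [14] find the sharp almost-exact threshold for $d\asymp\sqrt{T\log T}$, by comparing a likelihood averaged over the rotation with the entropy of the permutation. That scale and that principle reappear here. In our problem, however, the points are dependent, and the unknown matrix relates the shuffled cloud to itself.

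**Hidden paths and graph matching.** A hidden Hamiltonian cycle with independent edge weights is recovered in [2]. Vertex and edge information are combined for graph matching in [4, 16]. Our edge weights are not observed. They have to be learned, partly from the ordering being sought.

**Non-sequenced data.** Methods for learning linear dynamics without time stamps appear in [5, 10].

### 1.4 Notation

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean and Frobenius inner products. A sequence of vectors is identified with its concatenation, and $(y\circ\tau)_t=y_{\tau(t)}$. A matrix written $o(1)$ has vanishing spectral norm. The constant $C$ may change from line to line.

"With high probability" (w.h.p.) means with probability $1-o(1)$ as $T\to\infty$. All error terms are uniform over time indices, over $\pi^*$, and over the class $\mathcal A_T$ defined below.

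## 2 The recovery threshold and path-based estimators

### 2.1 Threshold for recovering $\pi^*$ when $A^*$ is unknown

Let $\alpha=\alpha_T$ be the nominal Frobenius norm of $A^*$, and define
$$c_N=\frac{\alpha^2}{N\alpha^2+d^2},\qquad \mu(N)=N\alpha^2c_N=\frac{\alpha^4}{\alpha^2+d^2/N}.\tag{2.1}$$
We will see that $\mu(N)$ is the signal-to-noise ratio for recognizing a successor after training on $N$ transitions.

The *critical scaling* is
$$\frac d{\log T}\to\infty,\quad \log d=T^{o(1)},\quad \frac{r^2d}{\log T}\to a,\quad \frac{\mu(T)}{\log T}\to b,\quad \frac{T\alpha^2}{d^2}\to\kappa,\tag{2.2}$$
with $a,b\in(0,\infty)$ and $\kappa\in[0,\infty]$. Put
$$\beta(s)=\lim\frac{\mu(sT)}{\log T}=b\,\frac{s(1+\kappa)}{1+s\kappa},\qquad 
\bar b=\int_1^2\beta(s)\,ds=b\,\frac{1+\kappa}{\kappa}\Big(1-\frac1\kappa\log\frac{1+2\kappa}{1+\kappa}\Big).$$
We always have $b\le\bar b\le 3b/2$. If $d\ll\sqrt{T\log T}$, then $\kappa=\infty$ and $\bar b=b$. If $d\gg\sqrt{T\log T}$, then $\kappa=0$ and $\bar b=3b/2$.

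Since $\mu(T)\ge\frac12\min\{\alpha^2,T\alpha^4/d^2\}$, the scaling forces $\alpha^2/d\to0$. Fix any sequence $\theta\to0$ with $\theta\ge3\alpha/\sqrt d$, and let
$$\mathcal A_T=\big\{A:\ \|A\|_2\le\theta,\ \ \big|\|A\|_F-\alpha\big|\le\theta\alpha\big\}.$$
The *Gaussian ensemble* has i.i.d. $\mathcal N(0,\alpha^2/d^2)$ entries, and belongs to $\mathcal A_T$ w.h.p. Estimators may use $\sigma,\alpha,\theta$ and the limits in (2.2), but nothing else about $A^*$.

**Theorem 1.** *Assume (2.2).*

*(i) If $a+\bar b>2$, there is a randomized estimator $\hat\tau$ with $\operatorname{err}(\hat\tau)/T\to0$ in probability, uniformly over $A^*\in\mathcal A_T$ and $\pi^*$.*

*(ii) Suppose that $a+\bar b<2$, that $A^*$ is drawn from the Gaussian ensemble, and that $\pi^*$ is uniform and independent. Then every estimator satisfies $\operatorname{err}(\hat\tau)/T\to1$ in probability.*

**Remark 1 (On the integral).** The base series supplies $T$ training transitions, and each correctly ordered step supplies one more. The threshold averages $\mu(N)$ as the training set grows from $T$ to $2T$.

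**Remark 2 (The system matrix need not be estimable).** Suppose $\kappa=0$ and $A^*$ is Gaussian. Then every estimator of $A^*$ has squared Frobenius risk at least $(1-o(1))\alpha^2$, even if it is given $\pi^*$; see the end of Section 3.6. The zero matrix has risk $\alpha^2$.

### 2.2 Polynomial-time estimators

Section 4.2 of [1] suggests estimating $A^*$ from the base series first. We follow that suggestion, using $M_0=\sum_{t=2}^Tx_tx_{t-1}^\top$. We then threshold the scores and drop the permutation constraint, as is done in [3] for independent points. What remains is a Viterbi-type forward recursion.

**Algorithm 1** (for $a+b>2$). Let $\gamma_0=\min\{a/2,(a+b)/2-1\}$, $\epsilon=\gamma_0/10$, $\ell=\lceil4/\gamma_0\rceil$ and $B=c_{T-1}M_0$.

1. Say that label $j$ *fits* time $s$ if $r\langle x_s,y_j^\#\rangle\ge(a-\epsilon)\log T$. Say that $j$ *may follow* $i$ if $\langle y^\#_j,By^\#_i\rangle\ge(b-\epsilon)\log T$.
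2. For $t>\ell$, consider the sequences $j_{t-\ell},\dots,j_t$, with repetitions allowed, in which each $j_s$ fits $s$ and each label may follow the preceding one. Let $\mathcal C_t$ be the set of their endpoints $j_t$.
3. Put $\hat\tau(t)=j$ if $t$ is the only time with $\mathcal C_t=\{j\}$. Complete $\hat\tau$ arbitrarily to a permutation.

Since $\langle y^\#_j,M_0y^\#_i\rangle=\sum_t\langle y^\#_j,x_t\rangle\langle x_{t-1},y^\#_i\rangle$, no $d\times d$ matrix has to be formed. Each $\mathcal C_t$ takes $\ell$ forward steps. The total cost is $O(T^2d+\ell T^3)$ arithmetic operations.

Let $\hat\tau_{\rm LA}$ be the LA estimator, which maximizes $\sum_t\langle x_t,y^\#_{\tau(t)}\rangle$.

**Theorem 2.** *Assume (2.2). The following limits hold in probability, uniformly over $A^*\in\mathcal A_T$ and $\pi^*$.*

*(i) If $a+b>2$, Algorithm 1 has $\operatorname{err}(\hat\tau)/T\to0$.*

*(ii) If $a<2$, then $\operatorname{err}(\hat\tau_{\rm LA})/T\to1$, whatever the value of $b$.*

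The next result does not assume (2.2). Its algorithm uses only $\sigma$ and an absolute constant $C_1$.

**Algorithm 2.**

1. If $r^2d\ge C_1\log T$, return $\hat\tau(t)=\arg\max_j\langle x_t,y^\#_j\rangle$.
2. Otherwise, let $s_{ij}=\langle y_j^\#,M_0y_i^\#\rangle$ for $i\ne j$. Keep the $T-1$ unordered pairs with the largest $\max\{s_{ij},s_{ji}\}$.
3. If these pairs form a path, direct one of its edges from $i$ to $j$, where $s_{ij}\ge s_{ji}$. Return the path in that direction.

**Theorem 3.** *There are absolute constants $C_1,C_2$ for which the following holds. Let $\|A^*\|_2\le1/2$, define $\mu$ with $\alpha=\|A^*\|_F$, and suppose that*
$$\frac d{1+\sigma^2}+\mu(T)\ge C_2\log T.$$
*With probability $1-O(1/T)$, Algorithm 2 returns $\tau^*$ or its reversal $t\mapsto\tau^*(T+1-t)$. If also $\operatorname{tr}((A^*)^2)\le\|A^*\|_F^2/3$, it returns $\tau^*$ with that probability.*

**Remark 3 (Privacy).** The experiments of [1] use $A^*=\theta_0G/\|G\|_2$, with $G$ a standard Gaussian matrix. Fix $0<\theta_0\le1/2$. As $d\to\infty$, the trace condition and $\|A^*\|_F^2\ge\theta_0^2d/10$ hold with probability tending to one. So for $d\ge C\theta_0^{-2}\log T$, every time stamp is recovered w.h.p., however large $\sigma$ is.

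Theorems 1 and 2(i) are proved in Section 3. Theorems 2(ii) and 3 are proved in Appendices B and C.

## 3 Analysis for the path-based estimators

Throughout this section we assume (2.2) and write $A=A^*$. Whenever $\pi^*$ is fixed, we label the points by their true times, so that $\tau^*=\mathrm{id}$ and $y^\#=y$. Set
$$L=\lceil\log(dT)\rceil=T^{o(1)},\qquad \delta=2\theta+\Big(\frac{\log T}{\min\{d,T\}}\Big)^{1/4}=o(1).$$

### 3.1 True and false steps

The four lemmas of this subsection are proved in Appendix A.

**Lemma 1.** *Let $g\sim\mathcal N(0,\Omega)$ with $\Omega\preceq\lambda I$ and $\lambda\le8$. For a vector $h$ and a symmetric matrix $Q$, put $Z=\langle h,g\rangle+\frac12g^\top Qg-\frac12\operatorname{tr}(Q\Omega)$. If $\lambda\|Q\|_2<1$, then*
$$\log\mathbb Ee^{Z}\le\frac{\frac\lambda2\|h\|_2^2+\frac{\lambda^2}4\|Q\|_F^2}{1-\lambda\|Q\|_2}.$$
*For any $Q$ and $s>0$, we have $|Z|\le C\big(\sqrt s\,(\|h\|_2+\|Q\|_F)+s\|Q\|_2\big)$ with probability at least $1-2e^{-s}$.*

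We mostly apply this to sums over edges. Let $\mathcal F$ be a set of pairs $(i,j)$, $i\neq j$, that are distinct as unordered pairs, with each index in at most $\Delta$ of them. Then
$$\sum_{(i,j)\in\mathcal F}\langle g_j,Bg_i\rangle=\tfrac12g^\top Qg,\quad\text{where}\quad \|Q\|_F^2=2|\mathcal F|\,\|B\|_F^2,\quad \|Q\|_2\le\Delta\|B\|_2.\tag{3.1}$$

**Lemma 2.** *Let $d\ge\log T$. Let $(g_i)$ be at most $2T$ centered jointly Gaussian vectors in $\mathbb R^d$, with joint covariance at most $\lambda I$, $\lambda\le8$. Let $\mathcal E$ be a set of $N$ edges forming disjoint directed paths. Put $M=\sum_{(i,j)\in\mathcal E}g_jg_i^\top$ and $H=\sum_{(i,j)\in\mathcal E}g_ig_i^\top$. For any fixed matrix $\Gamma$, with probability $1-O(T^{-4})$,*

*(a) $\|M-\mathbb EM\|_2+\|H-\mathbb EH\|_2\le C(\sqrt{Td}+d)$;*

*(b) $\|M\|_F\le(\|\mathbb EM\|_F^2+\lambda^2Nd^2)^{1/2}+C\sqrt{(d+T)\log T}$;*

*(c) $|\langle M-\mathbb EM,\Gamma\rangle|\le C\sqrt{T\log T}\,\|\Gamma\|_F$.*

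Lemmas 1 and 2 do not use (2.2), and their constants are absolute.

**Lemma 3.** *In Lemma 2, suppose that $T/2\le N\le2T$ and that the joint covariance is $I+o(1)$. Suppose that $\Gamma$, and $\mathbb Eg_jg_i^\top$ for all $(i,j)\in\mathcal E$, have the form $A(I+o(1))$, where $A\in\mathcal A_T$. Then, with probability $1-O(T^{-4})$, the matrix $B=c_NM$ satisfies*
$$\|B\|_2\le\delta,\qquad\|B\|_F^2\le(1+o(1))\mu(N),\qquad\langle B,\Gamma\rangle=(1+o(1))\mu(N),$$
*and $c_N\|H-NI\|_2=o(1)$.*

**Finite memory.** Fix $A\in\mathcal A_T$, and let $S$ be the lag operator on $[T]$. Then $\tilde x=\Psi\tilde\xi$, where $\tilde\xi$ is the innovation sequence and $\Psi=\sum_{m\ge0}S^m\otimes A^m$. Hence $x$, $\tilde x$ and $y$ each have covariance $\Psi\Psi^\top=I+O(\theta)$.

Define $z$ by keeping only the terms $m<L$ in this representation of $\tilde x$. The covariances of $z$ and $\tilde x$ differ by $O(\theta^L)$ in spectral norm. Their Kullback–Leibler divergence is therefore $O(dT\theta^{2L})=o(1)$. By Pinsker's inequality, we may prove high-probability statements with $y=rx+\bar rz$. We do so in Lemma 4 and in Sections 3.2 and 3.4.

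Families of the $z_t$ whose index sets are at distance at least $L$ are independent. Moreover, $\Gamma_t:=\mathbb Ez_tz_{t-1}^\top=A(I+o(1))$ for $t\ge2$.

**Splitting the base series.** Let $w_t$ be i.i.d. $\mathcal N(0,I_d)$ vectors generated by the estimator, and let
$$u_t=\bar\eta x_t+\eta w_t,\qquad u'_t=\eta x_t-\bar\eta w_t,\qquad\bar\eta=\sqrt{1-\eta^2}.$$
This is the usual Gaussian splitting device; see, e.g., [7]. We take $\eta=0$ in Section 3.2 and $\eta=(\log T)^{-1/4}$ afterwards. In both cases Lemma 1 and $d\gg\log T$ give, w.h.p.,
$$\langle x_s,x_t\rangle,\ \langle u_s,x_t\rangle,\ \langle u_s,u_t\rangle\ =\ d\,\mathbf 1\{s=t\}+o(d)\quad\text{for all }s,t.\tag{3.2}$$
The same holds for $\langle y_s,y_t\rangle$ and $\langle\tilde x_s,\tilde x_t\rangle$.

**Lemma 4.** *Fix constants $\Delta,b',\epsilon>0$, a realization of $(x,w)$ satisfying (3.2), and a matrix $B$ with $\|B\|_2\le\delta$ and $\|B\|_F^2\le(b'+\epsilon)\log T$. The following hold over the randomness of $z$, uniformly in $(x,w,B)$.*

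*(a) For each $t$ (with $t\geq2$ in the second formula),*
$$r\langle u_t,y_t\rangle=a\log T+o_P(\log T),\qquad\langle y_t,By_{t-1}\rangle=\bar r^2\langle B,\Gamma_t\rangle+o_P(\log T).$$

*(b) Let $\mathcal P$ be a set of pairs $(t,j)$ with $j\ne t$, in which each $j$ occurs at most $\Delta$ times. Let $\mathcal F$ be as in (3.1), with $|i-j|\ge L$ for all its pairs. Consider the event that*
$$r\langle u_t,y_j\rangle\ge(a-\epsilon)\log T\ \text{ on }\mathcal P\qquad\text{and}\qquad\langle y_j,By_i\rangle\ge(b'-\epsilon)\log T\ \text{ on }\mathcal F.$$
*For large $T$, uniformly in $\mathcal P$ and $\mathcal F$, its probability is at most $T^{-\frac12(a|\mathcal P|+b'|\mathcal F|)+2\epsilon(|\mathcal P|+|\mathcal F|)}$.*

Part (b) says nothing about false edges between nearby times. We will not need to control them, since each point has only $T^{o(1)}$ such edges.

### 3.2 Warm-up: short paths

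We prove Theorem 2(i). By Lemma 3, w.h.p. the matrix $B=c_{T-1}M_0$ satisfies the hypotheses of Lemma 4 with $b'=b$, and $\langle B,\Gamma_s\rangle=(b+o(1))\log T$ for all $s\ge 2$. Condition on an $x$ for which this and (3.2) hold, and fix $t>\ell$. Lemma 4(a) gives $t\in\mathcal C_t$ w.h.p.

Suppose that a sequence in Step 2 ends at $j_t\ne t$. Let $m\in[\ell]$ be maximal such that $j_s\ne s$ for all $s\in(t-m,t]$. If $m<\ell$, then $j_{t-m}=t-m$. If $m=\ell$, there are at most $T$ choices for $j_{t-m}$.

Call $s\in(t-m,t]$ *fresh* if $|j_s-j_{s'}|\ge L$ for all $s'\in[t-m,s)$. A fresh step has at most $T$ choices, and any other step has at most $2\ell L$. Given $j_{t-m}$, there are thus at most $T^{f+o(1)}$ sequences $(j_s)_{t-m<s\le t}$ with $f$ fresh steps.

Apply Lemma 4(b) to the $m$ pairs $(s,j_s)$ and to the $f$ edges $(j_{s-1},j_s)$ with $s$ fresh. These edges are distinct as unordered pairs, because each one introduces a new label. The expected number of such sequences that pass all the tests is at most
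$$T^{f(1-b/2)-am/2+4\epsilon m+o(1)}\le T^{-\gamma_0m/2}.$$
Here we used that the exponent is linear in $f\in[0,m]$.

Summing over $m$ and $f$ gives $\mathbb P(\mathcal C_t\not\subseteq\{t\})=O(T^{-\gamma_0/2}+T^{1-\gamma_0\ell/2})=o(1)$. By Markov's inequality, $\mathcal C_t=\{t\}$ for all but $o_P(T)$ times. Each exceptional time causes at most two errors in Step 3. ∎

### 3.3 General orderings

To pass from $b$ to $\bar b$, a candidate ordering must also serve as training data. We cut time into blocks and require each block to be predicted well by every set of other blocks.

Fix $\epsilon\in(0,1)$. Let $K=\lceil b/\epsilon\rceil$ and $\beta_m=\beta(1+m/K)$. Since $\beta$ is nondecreasing and $\beta(2)\le2b$,
$$\frac1K\sum_{m=0}^{K-1}\beta_m\ge\bar b-\epsilon.\tag{3.3}$$
Let $\mathcal I_1,\dots,\mathcal I_K\subset[T]$ be intervals of length $n=\lfloor T/K\rfloor-L$, separated by gaps of length $L$. Let $\mathcal I_k^\circ$ be $\mathcal I_k$ without its first element, and let $\mathcal I^\circ=\bigcup_k\mathcal I_k^\circ$. Then $T-|\mathcal I^\circ|\le K(L+2)$.

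The *partition* of an ordering $\tau$ is $(\tau(\mathcal I_1),\dots,\tau(\mathcal I_K))$. There are at most $(K+1)^T=T^{o(T)}$ partitions.

For $\mathcal J\subseteq[K]$ and $N=T-1+|\mathcal J|(n-1)$, define
$$B_{\mathcal J}(\tau)=c_N\Big(\sum_{t=2}^Tu_tu_{t-1}^\top+\sum_{k\in\mathcal J}\sum_{t\in\mathcal I^\circ_k}y^\#_{\tau(t)}\big(y^\#_{\tau(t-1)}\big)^\top\Big).$$
Call $\tau$ *admissible* if the following two conditions hold.

* **(A1)** For every $\mathcal J$, we have $\|B_{\mathcal J}(\tau)\|_2\le\delta$ and $\|B_{\mathcal J}(\tau)\|_F^2\le(\beta_{|\mathcal J|}+\epsilon)\log T$.
* **(A2)** There is a set $\mathcal D$ of at most $\epsilon T$ times such that, for all $k$, all $t\in\mathcal I_k^\circ\setminus\mathcal D$ and all $\mathcal J\not\ni k$,
$$r\langle u_t,y^\#_{\tau(t)}\rangle\ge(a-\epsilon)\log T,\qquad\langle y^\#_{\tau(t)},B_{\mathcal J}(\tau)y^\#_{\tau(t-1)}\rangle\ge(\beta_{|\mathcal J|}-\epsilon)\log T.$$

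Admissibility depends only on $(u,y^\#)$. Put
$$\gamma=\max\{1-(a+\bar b)/2,\ -a/2\},\qquad C_0=5+(a+\bar b)/2.$$
Both parts of Theorem 1 rest on the following count.

**Proposition 1.** *For $A\in\mathcal A_T$, w.h.p. the following hold. The ordering $\tau^*$ is admissible. For every $m$, at most $T^{\gamma m+C_0\epsilon T}$ admissible orderings have the same partition as $\tau^*$ and exactly $m$ errors.*

The upper bound also needs a way to choose among partitions.

**Proposition 2.** *Let $A\in\mathcal A_T$. Let $\mathcal C$ be a nonempty set of at most $(K+1)^T$ orderings, determined by $(u,y^\#)$. If $\hat\tau$ maximizes $\langle u',y^\#\circ\tau\rangle$ over $\mathcal C$, then $\operatorname{err}(\hat\tau)\le\min_{\tau\in\mathcal C}\operatorname{err}(\tau)+o_P(T)$.*

The lower bound needs a converse for lists.

**Proposition 3.** *In the setting of Theorem 1(ii), any list of at most $T^{(\gamma-\epsilon)T}$ orderings, computed from the observations and independent randomness, contains $\tau^*$ with probability $o(1)$.*

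**Proof of Theorem 1(i).** Here $\gamma<0$. Form $\mathcal C$ by choosing one admissible ordering from each partition that has one. If there are none, use an arbitrary ordering.

On the event of Proposition 1, the true partition contributes an element of $\mathcal C$. That element has at most $C_0\epsilon T/|\gamma|$ errors, because the count is less than one for larger $m$. Proposition 2 then yields an estimator with at most $C_0\epsilon T/|\gamma|+o_P(T)$ errors. All bounds are uniform over $\mathcal A_T$, so we may let $\epsilon\to0$ sufficiently slowly. ∎

**Proof of Theorem 1(ii).** Here $\gamma=1-(a+\bar b)/2>0$. Fix an estimator $\hat\tau$, a number $\zeta\in(0,1)$, and $\epsilon<\gamma\zeta/(C_0+2)$.

For each partition and each $\mathcal S\subseteq[T]$ with $|\mathcal S|\ge\zeta T$, consider the set of admissible orderings that have this partition and agree with $\hat\tau$ on $\mathcal S$. Let $\mathcal M$ be the union of those sets whose size is at most $(T+1)T^{\gamma(1-\zeta)T+C_0\epsilon T}$. There are only $T^{o(T)}$ such sets, so $|\mathcal M|\le T^{(\gamma-\epsilon)T}$ for large $T$.

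Since $A\in\mathcal A_T$ w.h.p., the event of Proposition 1 holds w.h.p. Suppose that it holds, and that $\hat\tau$ is correct on a set $\mathcal S$ of at least $\zeta T$ times. Every ordering that agrees with $\hat\tau$ on $\mathcal S$ has at most $(1-\zeta)T$ errors. So the set indexed by $\mathcal S$ and the true partition meets the size bound, and it contains $\tau^*$. Thus $\tau^*\in\mathcal M$, which has probability $o(1)$ by Proposition 3. ∎

### 3.4 Proof of Proposition 1

**The true ordering.** The family $(u,y)$ has covariance $I+o(1)$, and the lag-one covariances of $u$ and of $y$ have the form $A(I+o(1))$. Lemma 3 therefore gives, w.h.p., condition (A1) and
$$\langle B_{\mathcal J}(\tau^*),\Gamma_t\rangle=(\beta_{|\mathcal J|}+o(1))\log T\qquad\text{for all }\mathcal J\text{ and }t\geq 2.$$
For $k\notin\mathcal J$, the vectors $(z_t)_{t\in\mathcal I_k}$ are independent of $(x,w,B_{\mathcal J}(\tau^*))$. By Lemma 4(a), each inequality in (A2) fails with probability $o(1)$. There are boundedly many inequalities for each $t$, so Markov's inequality gives (A2) w.h.p.

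**Counting orderings.** Condition on $(x,w)$ satisfying (3.2). For an ordering $\tau$ with $\tau(\mathcal I_k)=\mathcal I_k$ for all $k$, let
$$\mathcal W=\{t\in\mathcal I^\circ:\tau(t)\ne t\},\qquad\mathcal U=\{t\in\mathcal W:|\tau(t)-\tau(t-1)|\ge L\}.$$
Given $(\mathcal W,\mathcal U)$, choose $\tau$ first outside $\mathcal I^\circ$, and then from left to right. There are at most $T$ choices at a time in $\mathcal U$, and at most $2L$ at any other time in $\mathcal I^\circ$. So the number of such orderings is at most
$$T^{K(L+2)}(2L)^TT^{|\mathcal U|}=T^{|\mathcal U|+o(T)}.\tag{3.4}$$

**Probability of admissibility.** Fix $\tau$ and an exceptional set $\mathcal D$. Put $\mathcal W_k=(\mathcal W\cap\mathcal I_k)\setminus\mathcal D$ and $\mathcal U_k=(\mathcal U\cap\mathcal I_k)\setminus\mathcal D$.

The blocks of $z$ are independent, so we may reveal them in any order. We reveal the blocks with the most false jumps last, when the predictor is strongest. That is, we renumber the blocks so that $|\mathcal U_1|\le\dots\le|\mathcal U_K|$.

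Once the blocks in $\mathcal J=\{1,\dots,k-1\}$ are revealed, $B_{\mathcal J}(\tau)$ is fixed. If it violates (A1), then $\tau$ is not admissible. Otherwise, (A2) implies the event of Lemma 4(b) with this matrix, with $\Delta=2$ and $b'=\beta_{k-1}$, and with
$$\mathcal P=\{(t,\tau(t)):t\in\mathcal W_k\},\qquad\mathcal F=\{(\tau(t-1),\tau(t)):t\in\mathcal U_k\}.$$
This event is determined by the first $k$ blocks, so the conditional probability bounds multiply.

Both $\beta_{k-1}$ and $|\mathcal U_k|$ are nondecreasing in $k$. Chebyshev's sum inequality and (3.3) give
$$\sum_k\beta_{k-1}|\mathcal U_k|\ge(\bar b-\epsilon)|\mathcal U\setminus\mathcal D|.$$
Since $|\mathcal D|\le\epsilon T$, the probability that $\tau$ is admissible with exceptional set $\mathcal D$ is at most
$$T^{-\frac12(a|\mathcal W|+\bar b|\mathcal U|)+(C_0-\frac12)\epsilon T}.\tag{3.5}$$

**Putting it together.** Since $0\le|\mathcal U|\le|\mathcal W|$, we have $(1-\bar b/2)|\mathcal U|-a|\mathcal W|/2\le\gamma|\mathcal W|$. Also $|\mathcal W|=\operatorname{err}(\tau)-o(T)$, and there are at most $8^T$ triples $(\mathcal W,\mathcal U,\mathcal D)$.

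By (3.4) and (3.5), the expected number of admissible orderings with the true partition and $m$ errors is at most $T^{\gamma m+(C_0-\frac12)\epsilon T+o(T)}$. Markov's inequality and a union bound over $m$ finish the proof. ∎

### 3.5 Proof of Proposition 2

We work in the original model. The series $\bar y=\bar rx-r\tilde x$ is independent of $y$, and $x=ry+\bar r\bar y$. Thus $u=\bar\eta ry+p$ and $u'=\eta ry+q$, where
$$p=\bar\eta\bar r\bar y+\eta w,\qquad q=\eta\bar r\bar y-\bar\eta w.$$
The pair $(p,q)$ is independent of $y$. Each of $p,q$ has covariance $I+o(1)$. Their cross-covariance $\eta\bar\eta(\bar r^2\Psi\Psi^\top-I)$ has norm $o(\eta)$.

Write $q=q_1+q_2$ with $q_1=\mathbb E[q\mid p]$. Then $q_1$ is independent of $y$ and has covariance of norm $o(\eta^2)$. The remainder $q_2$ is independent of $(u,y)$, hence of $\mathcal C$, and has covariance at most $2I$.

We have $\|y\|_2^2\le2Td$ w.h.p. Apply a Gaussian union bound over all $T!$ orderings for $q_1$, and over $\mathcal C$ for $q_2$. This gives, w.h.p.,
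$$\max_\tau|\langle q_1,y\circ\tau\rangle|=o\big(\eta T\sqrt{d\log T}\big),\qquad\max_{\tau\in\mathcal C}|\langle q_2,y\circ\tau\rangle|=O\big(T\sqrt d\big).$$
Both are $o(\eta rdT)$, because $rd\asymp\sqrt{d\log T}$ and $\eta\sqrt{\log T}\to\infty$. By (3.2) for $y$, it follows that
$$\langle u',y\circ\tau\rangle=\eta rd\,\big(T-\operatorname{err}(\tau)+o(T)\big)$$
uniformly over $\mathcal C$. ∎

### 3.6 Proof of Proposition 3

We compare the law of the data, with $A$ integrated out, to a law that carries almost no information about the order. Put
$$v=\alpha^2/d^2,\qquad\nu_\infty=\frac1{1-vd},\qquad\phi=\sqrt{\frac{\log T}d}.$$
Both $vd$ and $\phi$ tend to zero, and $1/c_N=v^{-1}+N$.

**Innovations.** Let $\mathcal G_t$ be the $\sigma$-field generated by all of $x$ and by $\tilde x_1,\dots,\tilde x_t$. For $0\le t\le T$, define
$$M_t=M_0+\sum_{s\le t}\tilde x_s\tilde x_{s-1}^\top,\qquad H_t=\sum_{s<T}x_sx_s^\top+\sum_{s<t}\tilde x_s\tilde x_s^\top,$$
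$$P_t=(v^{-1}I+H_t)^{-1},\qquad\hat A_t=M_tP_t.$$
By Gaussian conjugacy, given $\mathcal G_t$ the matrix $A$ has mean $\hat A_t$ and independent Gaussian rows with covariance $P_t$. Therefore
$$\tilde x_t=m_t+\sqrt{\nu_t}\,g_t,\qquad m_t=\hat A_{t-1}\tilde x_{t-1},\qquad\nu_t=1+\tilde x_{t-1}^\top P_{t-1}\tilde x_{t-1},$$
where $g_t\sim\mathcal N(0,I_d)$ is independent of $\mathcal G_{t-1}$. The matrix $P_t\preceq vI$ is $\mathcal G_{t-1}$-measurable. Multiplying on the right by $P_t^{-1}$ verifies the update
$$\hat A_t=\hat A_{t-1}+\sqrt{\nu_t}\,g_tk_t^\top,\qquad k_t=P_t\tilde x_{t-1}.\tag{3.6}$$

All the estimates below hold w.h.p., simultaneously for all $t$.

Apply (3.2) and Lemma 3 conditionally on $A\in\mathcal A_T$. We obtain $\|x_t\|_2^2,\|\tilde x_t\|_2^2=(1+o(1))d$, and hence $\nu_t=1+o(1)$. We also obtain $P_t=c_N(I+o(1))$, where $N\le T+t$ is the number of transitions in $M_t$. Consequently,
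$$\|\hat A_t\|_2=o(1),\qquad\|\hat A_t\|_F^2\le(1+o(1))\mu(T+t).\tag{3.7}$$
Since $\operatorname{tr}H_t\le3Td$, the arithmetic–harmonic mean inequality gives
$$vd\ \ge\ \operatorname{tr}P_t\ \ge\ \frac d{v^{-1}+3T}=vd-\frac{\mu(3T)}d=vd-O(\phi^2).\tag{3.8}$$

From here on, $A$ is integrated out. We use Gaussian concentration for $g_t$ given $\mathcal G_{t-1}$, with failure probability $O(T^{-2})$ at each $t$.

**Conditional means.** By (3.6), $m_{t+1}=\sqrt{\nu_t}\hat A_{t-1}g_t+e_t$, where
$$e_t=\hat A_{t-1}m_t+\sqrt{\nu_t}\,g_t\,\langle k_t,m_t+\sqrt{\nu_t}g_t\rangle.$$
We have $\|g_t\|_2\|k_t\|_2=O(vd)$ and $|\langle k_t,g_t\rangle|\le C\sqrt{\log T}\,\|k_t\|_2$. With (3.7), this gives $\|e_t\|_2=o(\|m_t\|_2+\sqrt{\log T})$. Moreover,
$$\|\hat A_{t-1}g_t\|_2\le\|\hat A_{t-1}\|_F+o(\sqrt{\log T}),\qquad|\langle x_{t+1},\hat A_{t-1}g_t\rangle|=o(\sqrt{d\log T}).$$
Induction from $m_1=0$ first gives $\|m_t\|_2=O(\sqrt{\log T})$. Substituting this back gives $\|m_t\|_2^2\le\mu(T+t)+o(\log T)$ and $r\langle x_t,m_t\rangle=o(\log T)$. So the vector $h_t=rx_t+\bar rm_t$ satisfies
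$$\|h_t\|_2^2\le a\log T+\mu(T+t)+o(\log T).\tag{3.9}$$

**Conditional variances.** Expand $\tilde x_t^\top P_t\tilde x_t$, and use Lemma 1 and (3.8). This gives
$$\nu_{t+1}=1+\nu_t\operatorname{tr}P_t+O\big(v\sqrt{d\log T}\big)=1+vd\,\nu_t+o(\phi).$$
Thus $|\nu_t-\nu_\infty|\le(vd)^{t-1}+o(\phi)$, which is $o(\phi)$ for $t>L$. Since $r^2=O(\phi^2)$,
$$\rho_t:=\bar r^2\nu_t/\nu_\infty=1+o(\phi)\qquad\text{for }t>L.\tag{3.10}$$

**The likelihood ratio.** Let $p$ be the density of $(x,y)$. Let $q$ be the density under which $(x,y_1,\dots,y_L)$ has the same law, and the remaining $y_t$ are independent $\mathcal N(0,\nu_\infty I_d)$ vectors.

Under $p$, the law of $y_t$ given $x$ and $y_1,\dots,y_{t-1}$ is $\mathcal N(h_t,\rho_t\nu_\infty I_d)$. Hence $\log(p/q)$ is the sum over $t>L$ of
$$\frac{\|h_t\|_2^2}{2\nu_\infty}+\sqrt{\frac{\rho_t}{\nu_\infty}}\,\langle h_t,g_t\rangle+\frac{\rho_t-1}2\big(\|g_t\|_2^2-d\big)+\frac d2(\rho_t-1-\log\rho_t).$$
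The last two terms are $o(\log T)$, by (3.10) and $\|g_t\|_2^2-d=O(d\phi)$.

The second terms are martingale increments. Multiply each by the predictable indicator of $\{\rho_t\|h_t\|_2^2\le C\log T\}$. W.h.p. this changes none of them, and the modified sum has variance $O(T\log T)$.

Summing (3.9), we conclude that w.h.p.
$$\log(p/q)\le\tfrac12(a+\bar b+o(1))\,T\log T.$$
In particular, $p\le\Lambda q$ w.h.p., where $\Lambda=T^{(1-\gamma+\epsilon/2)T}$.

**Change of measure.** The last step is the usual information-spectrum argument [11]. Fix the independent randomness, and let $\mathcal M(x,y^\#)$ be the list. Then
$$\mathbb P(\tau^*\in\mathcal M)\le o(1)+\frac\Lambda{T!}\int\sum_{\tau\in\mathcal M(x,y^\#)}q(x,y^\#\circ\tau)\,dx\,dy^\#.$$
Each value $q(x,y^\#\circ\tau)$ is shared by at least $(T-L)!$ orderings. It is therefore at most $1/(T-L)!$ times the sum over all orderings, and that sum integrates to $T!$. Hence
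$$\mathbb P(\tau^*\in\mathcal M)\le o(1)+\frac{\Lambda\,T^{(\gamma-\epsilon)T}}{(T-L)!}=o(1),$$
because $(T-L)!=T^{T-o(T)}$. ∎

This also proves Remark 2. The Bayes risk for $A$ given $(x,\tilde x)$ is $d\,\mathbb E\operatorname{tr}P_T$. By (3.8), it is at least $(1-o(1))\alpha^2/(1+3Tv)$, and $Tv\to\kappa$.

## 4 Conclusion and open questions

In the critical high-dimensional scaling, the three questions of [1] have the following answers. The information-theoretic limit is $a+\bar b=2$. Linear assignment does not attain it. Unknown dynamics improve the matching even when they cannot be estimated. Several problems remain.

* **Computation.** When $\kappa<\infty$, our only estimator in the region $a+b<2<a+\bar b$ is an exhaustive search. We expect this region to be computationally hard, but have no proof.
* **Perfect recovery.** Theorem 3 does not give a sharp constant. For the Gaussian ensemble, a heuristic count of transpositions suggests the additional condition $a+2\beta(2)>4$.
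* **Other regimes.** Our sharp results do not cover $d\asymp\log T$, or a base series that is itself unordered.

## A Proofs of Lemmas 1–4

### A.1 Proof of Lemma 1

Let $\tilde h=\Omega^{1/2}h$, and let $q_i$ be the eigenvalues of $\tilde Q=\Omega^{1/2}Q\Omega^{1/2}$. Gaussian integration gives
$$\log\mathbb Ee^Z=\tfrac12\tilde h^\top(I-\tilde Q)^{-1}\tilde h+\tfrac12\sum_i\big(-\log(1-q_i)-q_i\big).$$
The first claim follows from $-\log(1-q)-q\le q^2/(2(1-|q|))$. The second is Chernoff's bound, applied to $\pm tZ$ with $t\lambda\|Q\|_2\le1/2$. ∎

### A.2 Proof of Lemma 2

Part (c) follows from Lemma 1 and (3.1) with $s=4\log T$.

For (a), fix unit vectors $p,q$. Both $p^\top Mq$ and $p^\top Hq$ are quadratic forms with $\|Q\|_F^2\le4N$ and $\|Q\|_2\le2$. Apply Lemma 1 with $s=9d$, and take a union bound over $p,q$ in a $1/4$-net of the sphere of size at most $9^d$.

For (b), note that $\frac12g^\top Qg$ has variance at most $\frac12\lambda^2\|Q\|_F^2$. By (3.1), each entry of $M$ has variance at most $\lambda^2N$. Thus
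$$\mathbb E\|M\|_F\le(\|\mathbb EM\|_F^2+\lambda^2Nd^2)^{1/2}.$$
We now use the Maurey–Pisier inequality [9]: a locally Lipschitz function $f$ of a standard Gaussian vector satisfies
$$\|f-\mathbb Ef\|_{L^k}\le C\sqrt k\,\big\|\,\|\nabla f\|_2\big\|_{L^k},\qquad k\ge2.$$
Let $G$ be the matrix with columns $g_i$. Then $M=G_+G_-^\top$ for two column submatrices $G_\pm$ of $G$. As a function of the underlying standard Gaussian vector, $f=\|M\|_F$ therefore has $\|\nabla f\|_2\le2\sqrt\lambda\|G\|_2$.

For unit vectors $p,q$, the Gaussian variable $p^\top Gq$ has variance at most $\lambda$. A net argument gives $\big\|\,\|G\|_2\big\|_{L^k}\le C(\sqrt{d+T}+\sqrt k)$. Markov's inequality with $k=4\log T$ proves (b). ∎

### A.3 Proof of Lemma 3

We have $\mathbb EM=NA(I+o(1))$ and $\mathbb EH=N(I+o(1))$. By (2.1), $Nc_N\le1$ and $\mu(N)=c_N^2(N^2\alpha^2+Nd^2)$. In particular,
$$c_N\le\frac{\sqrt{\mu(N)}}{d\sqrt N},\qquad c_N\alpha\le\frac{\sqrt{\mu(N)}}N.\tag{A.1}$$
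Multiply the three bounds of Lemma 2 by $c_N$, taking $\lambda=1+o(1)$. By (A.1), their error terms are at most $C\sqrt{\mu(N)}$ times
$$\frac1{\sqrt{\min\{d,T\}}},\qquad\sqrt{\frac{(d+T)\log T}{Td^2}},\qquad\sqrt{\frac{\log T}T},\tag{A.2}$$
respectively.

The main term in (b) becomes $(1+o(1))\sqrt{\mu(N)}$. Also $\|\mathbb EB\|_2\le2\theta$ and $\langle\mathbb EB,\Gamma\rangle=(1+o(1))\mu(N)$. All the claims follow, because $\mu(N)\asymp\log T\ll\min\{d,T\}$. ∎

### A.4 Proof of Lemma 4

Expand
$$r\langle u_t,y_j\rangle=r^2\langle u_t,x_j\rangle+r\bar r\langle u_t,z_j\rangle,$$
$$\langle y_j,By_i\rangle=r^2\langle x_j,Bx_i\rangle+r\bar r\big(\langle Bx_i,z_j\rangle+\langle B^\top x_j,z_i\rangle\big)+\bar r^2\langle z_j,Bz_i\rangle.\tag{A.3}$$
By (3.2), $r^2\langle u_t,x_j\rangle=(a\mathbf 1\{t=j\}+o(1))\log T$. Since $\|B\|_2\le\delta$, the quantities $r^2\langle x_j,Bx_i\rangle$, $\|rBx_i\|_2^2$ and $\|rB^\top x_j\|_2^2$ are all $o(\log T)$. Each random term has variance $O(\log T)$. This proves (a).

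For (b), let $k=|\mathcal P|+|\mathcal F|$, and write the sum of all the scores as $Z_0+\langle h,z\rangle+\frac12z^\top Qz$. We bound the three parts in turn.

* The constant is $Z_0=o(k\log T)$.
* By (3.2) and the bound $\Delta$, the part of $h$ coming from $\mathcal P$ has squared norm at most $(a+o(1))|\mathcal P|\log T$. The part coming from $\mathcal F$ has squared norm $o(k\log T)$. Hence $\|h\|_2^2\le a|\mathcal P|\log T+o(k\log T)$.
* The quadratic part has mean zero, because $z_i$ and $z_j$ are independent for $(i,j)\in\mathcal F$. By (3.1), $\|Q\|_2=o(1)$ and $\|Q\|_F^2\le2|\mathcal F|(b'+\epsilon)\log T$.

By Lemma 1 with $\lambda=1+o(1)$, the exponential moment of the sum is at most $T^{\frac12(a|\mathcal P|+(b'+\epsilon)|\mathcal F|)+o(k)}$. On the event in question, the sum is at least $(a|\mathcal P|+b'|\mathcal F|-\epsilon k)\log T$. Markov's inequality gives the claim. ∎

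## B Proof of Theorem 2(ii)

Condition on $x$ satisfying (3.2), and let $Z(\tau)=d^{-1/2}\sum_t\langle x_t,\tilde x_{\tau(t)}\rangle$. Uniformly in $\tau$, the LA objective divided by $\sqrt{d\log T}$ equals
$$\sqrt a\,(T-\operatorname{err}(\tau))+\frac{\bar rZ(\tau)}{\sqrt{\log T}}+o(T).\tag{B.1}$$

**Lower bound on the maximum.** The variance of $Z(\tau)-Z(\tau')$ is $2+o(1)$ times the Hamming distance between $\tau$ and $\tau'$. Up to a factor $1+o(1)$, these are the increment variances of $\sum_tG_{t,\tau(t)}$, where $G$ has i.i.d. standard Gaussian entries. Choosing entries greedily, row by row, shows that the latter process has expected maximum at least $(1-o(1))T\sqrt{2\log T}$.

The Sudakov–Fernique inequality [12] states that a centered Gaussian process with larger increment variances has a larger expected maximum. So the same lower bound holds for $\mathbb E\max_\tau Z(\tau)$. By Gaussian concentration, this maximum fluctuates by $O_P(\sqrt T)$. Hence the maximum of (B.1) is at least $(\sqrt2-o(1))T$ w.h.p.

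**Upper bound for $m$ errors.** Split $Z(\tau)$ into its sums over the correct and the incorrect times. The first sum is one of $2^T$ Gaussian variables of variance at most $2T$, so it is $O(T)$ w.h.p. If $\operatorname{err}(\tau)=m$, the second is one of at most $2^TT^m$ Gaussian variables of variance $(1+o(1))m$.

By a union bound, w.h.p. (B.1) is at most $\sqrt a(T-m)+\sqrt2\,m+o(T)$, simultaneously for all $m$ and all $\tau$ with $m$ errors. Since $a<2$, every maximizer has $m=T-o(T)$. ∎

## C Proof of Theorem 3

Here $O(\cdot)$ hides only absolute constants. Since $r^2d\le d$ and $\mu(T)\le\alpha^2\le d$, the hypothesis gives $d\ge\frac12C_2\log T$. Since $\|\Psi\|_2\le2$, the joint covariance of $(x,y)$ is at most $8I$.

Let $\Sigma_i=\mathbb Ex_ix_i^\top$, so that $I\preceq\Sigma_i\preceq\frac43I$. Let $\Gamma_{ji}=\mathbb Ex_jx_i^\top$. For $j\ge i$ we have $\Gamma_{ji}=A^{j-i}\Sigma_i$ and $\Gamma_{ij}=\Gamma_{ji}^\top$.

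**Case $r^2d\ge C_1\log T$.** The mean of $\langle x_t,y_j\rangle$ is $r\operatorname{tr}\Gamma_{jt}$. It is at least $rd$ for $j=t$, and at most $\frac23rd$ otherwise. By Lemma 1, all deviations from these means are $O(\sqrt{d\log T})$ with probability $1-O(1/T)$. For a large enough $C_1$, which we now fix, every maximizer is correct.

**Case $r^2d<C_1\log T$.** For large $C_2$ we have $\bar r^2\ge1/2$ and
$$\mu:=\mu(T-1)\ge\tfrac12(C_2-C_1)\log T.$$
Rescaling the scores does not change the output, so we may replace $M_0$ by $B=c_{T-1}M_0$. Its mean is $(\mu/\alpha^2)A\bar\Sigma$, where $\bar\Sigma$ is the average of $\Sigma_1,\dots,\Sigma_{T-1}$.

We have $\mu\le\min\{d,T\}$, and $\|\Gamma_{ji}\|_F\le\frac43\alpha$ for $i\ne j$. Lemma 2 and (A.1)–(A.2) give, with probability $1-O(1/T)$,
$$\|B\|_2=O(1),\qquad\|B\|_F=O(\sqrt\mu),\qquad\max_{i\ne j}|\langle B-\mathbb EB,\Gamma_{ji}\rangle|=O(\sqrt\mu).$$
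With the same probability, $\max_t\|x_t\|_2^2=O(d)$. Condition on such an $x$, and apply Lemma 1 to (A.3) with $\tilde x$ in place of $z$. With probability $1-O(1/T)$, for all $i\ne j$,
$$s_{ij}=\bar r^2\mu\,\psi_{ij}+O\big(\sqrt{\mu\log T}\big),\qquad\psi_{ij}=\langle A\bar\Sigma,\Gamma_{ji}\rangle/\alpha^2.$$

It remains to compare the $\psi_{ij}$. Each of $\Sigma_i$ and $\bar\Sigma$ has the form $\frac76(I+E)$ with $\|E\|_2\le\frac17$. Since $\frac27+\frac1{49}=\frac{15}{49}$,
$$\psi_{i,i+1}\ge\frac{49}{36}\Big(1-\frac{15}{49}\Big)=\frac{34}{36},\qquad\psi_{i+1,i}\le\frac{49}{36}\Big(\frac{\operatorname{tr}(A^2)}{\alpha^2}+\frac{15}{49}\Big).$$
For $|i-j|\ge2$, the Cauchy–Schwarz inequality gives $\psi_{ij}\le\frac43\cdot\frac12\cdot\frac43=\frac{32}{36}$.

For large $C_2$, the gap $\bar r^2\mu/18$ exceeds twice the error term. The retained pairs are then exactly the consecutive ones, so the output is $\tau^*$ or its reversal. If $\operatorname{tr}(A^2)\le\alpha^2/3$, then also $\psi_{i+1,i}<\frac{32}{36}$, and the direction is correct. ∎
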